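# Estimating a non-smooth mode at almost all sample sizes: the exact power of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a univariate density fall off from its mode $\theta$ at least like $|x-\theta|^{\rho}$ and at most like $|x-\theta|^{\tilde\rho}$. Herrmann and Ziegler showed that a kernel estimator based on i.i.d. observations locates $\theta$ at the almost sure rate $(\log n/n)^{\kappa}$, where $\kappa=\tilde\rho/((2\tilde\rho+1)\rho)$. We determine how far this can be improved when $\tilde\rho<\rho$. No estimator improves the rate at every density along the whole sequence of sample sizes. However, one estimator attains $(n\log^3n)^{-\kappa}$, up to a power of $\log\log n$, at every density outside a set of sample sizes of logarithmic density zero. A random density built on a Cantor tree shows that the exponent 3 cannot be increased. If the density is also Hölder continuous of order $\tilde\rho\le1$ near $\theta$, the exact exponent is $3+2/\tilde\rho$. For $\tilde\rho=\rho$, no such gain over $n^{-\kappa}$ is possible.

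## 1 Introduction and assumptions

Kernel estimation of the mode goes back to Parzen (1962). Herrmann and Ziegler (2003) observed that its rate can be derived from two bounds on the shape of the peak, without any smoothness. This paper asks how much any estimator can gain over their rate under the same assumptions.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R$, let $I=[0,1]$, and fix $0<\tilde\rho\le\rho$. Suppose that an interior point $\theta$ of $I$ satisfies

$$f(\theta)>\sup\{f(x):x\in I,\ |x-\theta|>\epsilon\}\quad\text{for all small }\epsilon>0, \tag{1}$$

and that, for some $c,d>0$,

$$c|x-\theta|^{\rho}\le f(\theta)-f(x)\le d|x-\theta|^{\tilde\rho}\quad\text{for $x$ near }\theta. \tag{2}$$

We also consider the additional condition

$$|f(x)-f(y)|\le d|x-y|^{\tilde\rho}\quad\text{for $x,y$ near }\theta. \tag{3}$$

Under (1) and (2), Herrmann and Ziegler prove that the maximizer of a suitable kernel estimator has error

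$$O\big((\log n/n)^{\kappa}\big)\ \text{ a.s.},\qquad \kappa=\frac{\tilde\rho}{(2\tilde\rho+1)\rho}. \tag{4}$$

They compare this with the bound of Abraham, Biau and Cadre (2003), and leave open whether either can be improved.

Later work has concentrated on $\tilde\rho=\rho$. In that case Arias-Castro, Qiao and Zheng (2022), extending Donoho and Liu (1991), showed that the minimax rate in probability is $n^{-1/(2\rho+1)}=n^{-\kappa}$. Dasgupta and Kpotufe (2014) and Henneuse (2024) treat several modes, again with equal exponents.

Statement (4) concerns one fixed density, whereas a minimax bound may use a new density for each $n$. For $\tilde\rho<\rho$ this difference turns out to matter. Call $E\subset\mathbb N$ *negligible* if it has logarithmic density zero, that is,

$$\frac1{\log N}\sum_{n\le N,\ n\in E}\frac1n\to0 .$$

A statement holds *for almost all $n$* if it holds outside a negligible set, which may depend on $f$ and on the sample. We treat two cases together.

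* **Case A:** the class of all densities satisfying (1) and (2). Put $\tau=0$.
* **Case B:** $\tilde\rho\le1$, and the class of all densities satisfying (1), (2) and (3). Put $\tau=2$.

The constants and neighborhoods may depend on $f$. Set

$$\beta=3+\tau/\tilde\rho,\qquad r_n=(n\log^{\beta}n)^{-\kappa}.$$

We show that, for $\tilde\rho<\rho$, the best rate attainable at every density for almost all $n$ is $r_n$, up to powers of $\log\log n$. Thus the logarithm in (4) moves into the denominator, with exponent 3 in Case A.

The reason is as follows. At each resolution the data leave a set of candidate positions for $\theta$. If there are few candidates, their median can be wrong only rarely, since each mistake halves their number. If there are many, then at most resolutions a sizeable share of them is almost as high as the mode. That share can be located collectively, at a signal level well below the noise of a single candidate.

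Section 2 contains the results and proofs. Section 3 discusses them and the origin of the methods, and Section 4 treats regression.

## 2 Main results

We write $a=\tilde\rho$ and $b=\rho$ in the proofs. An estimator is any sequence of measurable functions $T_n=T_n(X_1,\dots,X_n)$.

**Theorem 1** Let $\tilde\rho<\rho$. In each of Cases A and B there is an estimator $\hat\theta_n$, depending only on $\tilde\rho$ and the case, such that for every $f$ in the class, almost surely,

$$\hat\theta_n-\theta=O\big((\log\log n)^{18/\rho}\,r_n\big)\quad\text{for almost all }n.$$

**Proof** *Step 1: Preliminaries.* Put $M=f(\theta)$. A *cell of level $j$* is an interval $Q=[i2^{-j},(i+1)2^{-j})\subset I$. Let $f_Q\le M$ be the average of $f$ over $Q$. Conditions (1) and (2) give two facts.

* (F1) For large $j$, the level $j$ cell containing $\theta$ has $f_Q\ge M-d2^{-aj}$.
* (F2) For small $t$, any cell with $f_Q\ge M-t$ contains a point within $(t/c)^{1/b}$ of $\theta$.

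The histogram value $\hat f_Q$ from $N$ observations is their number in $Q$ divided by $N|Q|$. By Bernstein's inequality,

$$P(|\hat f_Q-f_Q|>t)\le2\exp\big(-N|Q|t^2/(2M+1)\big),\qquad0<t\le1. \tag{5}$$

Let $n_k=2\lceil2^{(2a+1)k}k^{-\beta}\rceil$, which increases for large $k$. We construct an estimate $\theta_k^*$ from the first $n_k$ observations and put $\hat\theta_n=\theta_k^*$ for $n_k\le n<n_{k+1}$. On this block $r_n\asymp2^{-ak/b}$, and the sum of $1/n$ tends to $(2a+1)\log2$. It therefore suffices to prove that, almost surely,

$$\theta_k^*-\theta=O\big(((\log k)^{18}2^{-ak})^{1/b}\big) \tag{6}$$

outside a set of $k$ of natural density zero.

Divide the large integers into consecutive *epochs* $[\ell,\ell')$, where $\ell'=\ell+\lceil\ell/\log\ell\rceil$. Within an epoch put

$$L=\log\ell,\qquad\Delta=\lceil(\beta+3)\log_2\ell\rceil,\qquad K=\lfloor\ell/L^5\rfloor .$$

"Eventually" will mean almost surely in all sufficiently late epochs. We show that eventually (6) holds with $O(\ell/L^2)$ exceptions per epoch. This is enough, since an epoch has length about $\ell/L$. Whenever a rule below is undefined, put $\theta_k^*=1/2$.

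*Step 2: Candidates.* For $\ell-\Delta\le j<\ell'$, form the level $j$ histogram from the first $N_j=\lceil j^22^{(2a+1)j}\rceil$ observations. Let $S_j$ consist of the cells whose histogram value is within $L2^{-aj}$ of the largest one and, if $j>\ell-\Delta$, whose parent belongs to $S_{j-1}$.

By (5) and Borel–Cantelli, eventually all these histogram values are within $2^{-aj}$ of $f_Q$. Together with (F1), this shows that eventually

$$S_j\text{ contains the cell of }\theta,\qquad f_Q\ge M-2L2^{-aj}\quad(Q\in S_j). \tag{7}$$

For large $\ell$ and $k$ in the epoch, $N_{k-\Delta}\le n_k/2$. Hence the sets $S_j$ with $j\le k-\Delta$ are determined by the first $n_k/2$ observations.

*Step 3: Few candidates.* Suppose that $|S_j|\le e^{\ell/L^3}$ for some $j\le k-\Delta$, and let $j^*$ be the first such $j$ in $[\ell-\Delta,\ell')$. For $j\ge j^*$, let $W_j$ consist of the cells of $S_{j^*}$ that contain a cell of $S_j$. These families decrease, and by (7) they are nonempty.

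Choose a cell of $W_{k-\Delta}$ that has at most half of $W_{k-\Delta}$ strictly on either side. Let $\theta_k^*$ be its center.

If $|W_k|>|W_{k-\Delta}|/2$, the chosen cell lies weakly between two cells of $W_k$. Then (7) and (F2) give

$$|\theta_k^*-\theta|\le(2L2^{-ak}/c)^{1/b}+2^{-(\ell-\Delta)}.$$

This implies (6), because $a<b$ and $(\ell-\Delta)/k\to1$.

The opposite inequality $|W_k|\le|W_{k-\Delta}|/2$ can occur at most $\log_2|S_{j^*}|$ times in each residue class modulo $\Delta$. This accounts for $O(\Delta\ell/L^3)=O(\ell/L^2)$ exceptions.

*Step 4: Many candidates, definition of the estimate.* In the remaining case let $\mathcal C$ be the family of level $k$ cells contained in a cell of $S_{k-\Delta}$. Thus

$$m:=|\mathcal C|=2^\Delta|S_{k-\Delta}|>e^{\ell/L^3}.$$

Put $R=Lk^22^{-ak}$ and $k'=k-\lfloor(\tau/a)\log_2k\rfloor$. For $Q\in\mathcal C$, let $Q'$ be its ancestor of level $k'$. Let $\tilde f_Q$ be the histogram value of $Q'$ from the first $n_k/2$ observations.

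We have $(n_k/2)2^{-k'}R^2\ge L^2k/2$. By (5), eventually $|\tilde f_Q-f_{Q'}|\le R/16$ for all $Q\in\mathcal C$. In Case A, $Q'=Q$. In Case B, the cells $Q'$ eventually lie in the neighborhood in (3), by (7) and (F2), and so $|f_Q-f_{Q'}|\le dk^22^{-ak}\le R/16$. In both cases, eventually $|\tilde f_Q-f_Q|\le R/8$ on $\mathcal C$.

Define

$$\tilde M=\max_{\mathcal C}\tilde f_Q,\qquad \mathcal D=\{Q\in\mathcal C:\tilde f_Q\ge\tilde M-R/2\},$$

and let $G$ be the set of multiples of $2^{-ak}$ in $[\tilde M-R/2,\tilde M+R/2]$. By (7), eventually $M-R/4\le\tilde M\le M+R/8$ and $S_k\subset\mathcal D$. Also $f_Q\ge M-7R/8$ on $\mathcal D$, so that

$$x_Q(u):=(f_Q-u)/R\in[-2,1]\qquad(Q\in\mathcal D,\ u\in G). \tag{8}$$

Let $p_K(x)=2^{K-1}\prod_{i=1}^K(x-z_i)$ be the Chebyshev polynomial of degree $K$. Its zeros lie in $(-1,1)$, and

$$|p_K|\le1\text{ on }[-1,1],\qquad p_K(1+x)\ge\tfrac12(1+\sqrt x)^K\ge2^{K\sqrt x-1}\quad(0\le x\le1). \tag{9}$$

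From the second half of the $n_k$ observations take $K$ disjoint blocks of size $N=\lfloor n_k/(2K)\rfloor$. Let $\hat f_Q^{(i)}$ be the level $k$ histogram of block $i$, and put

$$Z_Q(u)=2^{K-1}\prod_{i=1}^K\Big(1+\frac{\hat f_Q^{(i)}-u}{R}-z_i\Big).$$

Let $\hat u$ be the largest $u\in G$ with $\sum_{\mathcal D}Z_Q(u)>4m$. Add the $Z_Q(\hat u)$, $Q\in\mathcal D$, from left to right. Let $\hat Q$ be the first cell at which the partial sum exceeds $2m$, and let $\theta_k^*$ be its center.

*Step 5: The stochastic part.* Condition on the first $n_k/2$ observations, and suppose that they lead to Step 4 and that (8) holds. Then $EZ_Q(u)=p_K(1+x_Q(u))$.

Each factor of $Z_Q(u)$ has mean at most 3 in absolute value. Its variance is at most $M2^k/(NR^2)\le k^\beta$ for large $k$. For two different cells, the factors from the same block have covariance of absolute value at most $M^2/(NR^2)\le M2^{-k}k^\beta\le1$. Since the blocks are independent,

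$$\operatorname{Var}Z_Q(u)\le4^K(9+k^\beta)^K,$$

and for two different cells $Q_1,Q_2$,

$$|\operatorname{Cov}(Z_{Q_1}(u),Z_{Q_2}(u))|\le4^KK10^{K-1}M2^{-k}k^\beta .$$

There are at most $2^k$ cells. Hence for any $\mathcal A\subset\mathcal D$,

$$\operatorname{Var}\sum_{\mathcal A}Z_Q(u)\le|\mathcal A|\,\Gamma,\qquad\Gamma=\exp\big(O(\ell/L^4)\big).$$

Apply Chebyshev's inequality to the sums over $\{Q\in\mathcal D:Q\subset J\}$, for all cells $J$ of level at most $k$ and all $u\in G$. The probability that one of them deviates from its mean by more than $m/(k+1)$ is at most

$$|G|(k+1)^3\Gamma/m\le\exp\big(-\ell/(2L^3)\big).$$

This bound is summable over $k$. Every initial or final run of level $k$ cells is a disjoint union of at most $k+1$ such $J$. Thus, eventually, for every $u\in G$ and every initial or final segment $\mathcal A$ of $\mathcal D$,

$$\Big|\sum_{\mathcal A}\big(Z_Q(u)-p_K(1+x_Q(u))\big)\Big|\le m. \tag{10}$$

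*Step 6: Many candidates, the error.* The numbers $v_j=2^{-j}|S_j|$ are nonincreasing and lie in $[2^{-2\ell},1]$. Therefore $v_k<e^{-L^3}v_{k-\Delta}$ occurs at most $2\ell/L^3$ times in each residue class modulo $\Delta$. Discard these $O(\ell/L^2)$ values of $k$. For the others, $|S_k|\ge e^{-L^3}m$.

Eventually $G$ contains a point $u_0$ with $L^{18}2^{-ak}\le M-u_0\le2L^{18}2^{-ak}$. For $Q\in S_k$, (7) gives $x_Q(u_0)\ge(L^{18}-2L)/(Lk^2)$. Hence $K\sqrt{x_Q(u_0)}\ge L^{7/2}/2$ for large $\ell$. By (8) and (9),

$$\sum_{\mathcal D}p_K(1+x_Q(u_0))\ge m\,e^{-L^3}2^{L^{7/2}/2-1}-m>5m .$$

By (10), $\hat u$ exists and $\hat u\ge u_0$.

If an initial or final segment contains no cell with $f_Q>\hat u$, then its sum of $Z_Q(\hat u)$ is at most $2m$, by (8)–(10). But the initial segment ending at $\hat Q$ and the final segment beginning at $\hat Q$ both have sums greater than $2m$. So $\hat Q$ lies weakly between two cells with $f_Q>u_0$. By (F2),

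$$|\theta_k^*-\theta|\le(2L^{18}2^{-ak}/c)^{1/b}+2^{-k},$$

which proves (6). $\square$

**Remark** Little need be lost at the exceptional sample sizes. Let $A_n\to\infty$, and project $\hat\theta_n$ onto the interval of radius $A_n(\log n/n)^\kappa$ around the kernel estimator in (4). This interval eventually contains $\theta$. The projected estimator therefore still satisfies Theorem 1, and its error is $O(A_n(\log n/n)^\kappa)$ a.s. along all $n$.

The lower bounds share one construction. Fix $\lambda\le1/8$ with $0<\lambda^a\le1/32$. Put $I_\emptyset=I$. For a binary word $v$, let $I_{v0}$ and $I_{v1}$ be the closed intervals of length $\lambda^{|v|+1}$ centered one third and two thirds of the way along $I_v$. They lie in the middle half of $I_v$. Different intervals of level $j$ are more than $\lambda^j$ apart.

Let $\phi_v$ be the continuous function that vanishes outside $I_v$, equals 1 on its middle half, and is linear on its two outer quarters.

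An infinite word $\omega$, with prefixes $\omega|k$, determines the point $\theta\in\bigcap_kI_{\omega|k}$. Write $v\wedge\omega$ for the longest common prefix, and put $q(v,\omega)=|v|-|v\wedge\omega|$. For $x\in I\setminus\{\theta\}$, let $s(x)$ be the largest $s$ with $x\in I_{\omega|s}$. Then

$$\lambda^{s(x)+1}/4\le|x-\theta|\le\lambda^{s(x)}. \tag{11}$$

Given numbers $0\le H_k\le\lambda^{ak}$ and $0\le\xi_v\le|v|^2$, define

$$g=\sum_{k\ge1}H_kg_k,\qquad g_k=1+\sum_{|v|=k}(\xi_v-1)\phi_v .$$

On $I_v$, the value of $g_{|v|}$ lies between 1 and $\xi_v$. Thus $0\le g\le\sum_k k^232^{-k}<1/25$. Our densities are

$$f(x)=\tfrac34-g(x)\ \text{ on }[0,1],\qquad f(x)=\tfrac14+g(x-1)\ \text{ on }(1,2], \tag{12}$$

and $f=0$ elsewhere. Observing $X\sim f$ is equivalent to observing $Y=1\{X>1\}$ and $U=X-Y$. Here $U$ is uniform on $I$, and

$$P(Y=1\mid U)=\pi(U),\qquad \pi=\tfrac14+g,\qquad \pi(1-\pi)>\tfrac16. \tag{13}$$

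**Lemma 1** Suppose that $\xi_v=0$ for all prefixes $v$ of $\omega$, and that $\xi_v<16^{q(v,\omega)}$ for all $v$. Then $g(\theta)=0$ and $g(x)\le2(4/\lambda)^a|x-\theta|^a$ on $I$. If moreover $a\le1$ and $H_{|v|}\max(1,\xi_v)\le\lambda^{a|v|}$ for all $v$, then $|g(x)-g(y)|\le6|x-y|^a$ on $I$.

**Proof** Clearly $g(\theta)=0$. Let $s=s(x)$. Then $g_k(x)=0$ for $k<s$, and $g_k(x)\le16^{k-s}$ for $k\ge s$. Hence $g(x)\le2\lambda^{as}$, and (11) gives the first assertion.

For the second, the sloping parts of different $\phi_v$ are disjoint. So $\sum_{j\le k}H_jg_j$ has Lipschitz constant at most $4\lambda^{(a-1)k}$. The remainder of the series takes values in $[0,2\lambda^{a(k+1)}]$. Choose $k$ with $\lambda^{k+1}<|x-y|\le\lambda^k$ and add the two bounds. $\square$

**Lemma 2** For each $k\ge1$ there are probability measures $\mu_k$ on $\{0,1,4,\dots,k^2\}$ and $\nu_k$ on $[1/100,k^2]$ with equal moments up to order $k$, such that

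$$F_k(q):=\mu_k\big([0,16^q)\big)\ge1-4^{-q}/16,\qquad q=0,1,\dots$$

**Proof** Put $y=1/100$. Lagrange interpolation at $y,1,4,\dots,k^2$ gives

$$p(0)=w_0p(y)+\sum_{j=1}^kw_jp(j^2)$$

for every polynomial $p$ of degree at most $k$. Here $w_0>0$, and

$$|w_j|=\frac y{j^2-y}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{3y}{j^2}\qquad(j\ge1).$$

Consider the two measures

$$\delta_0+\sum_{j\ge1,\,w_j<0}|w_j|\delta_{j^2}\qquad\text{and}\qquad w_0\delta_y+\sum_{j\ge1,\,w_j>0}w_j\delta_{j^2}.$$

They have equal moments of orders $0,\dots,k$, and their common mass is at least 1. Normalize them to obtain $\mu_k$ and $\nu_k$. Finally, $\sum_{j\ge4^q}3y/j^2\le6y4^{-q}\le4^{-q}/16$. $\square$

From now on $\omega$ consists of independent fair bits.

**Lemma 3** Let $P_\omega$ be the law of an observation given $\omega$, and fix integers $s,j\ge0$. Suppose that for each word $u$ of length $s$ there is a probability measure $P_u$ with $dP_\omega=\Lambda_\omega\,dP_u$ whenever $\omega$ extends $u$. Suppose also that, for every extension $w$ of $u$ of length $s+j$, the average of $E_u\Lambda_\omega\Lambda_{\omega'}$ over independent uniform extensions $\omega,\omega'$ of $w$ is at most $B$. Then every function $T$ of the observation satisfies

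$$P\big(|T-\theta|\le\lambda^{s+j}/2\big)\le(B2^{-j})^{1/2}.$$

**Proof** The events $A_w=\{\operatorname{dist}(T,I_w)\le\lambda^{s+j}/2\}$ are disjoint. Let $\bar\Lambda_w$ be the average of $\Lambda_\omega$ over the extensions of $w$, so that $E_u\bar\Lambda_w^2\le B$. Given $u$, the probability in question is at most

$$2^{-j}\sum_wE_u[\bar\Lambda_w1_{A_w}]\le2^{-j}\sum_w\big(BP_u(A_w)\big)^{1/2}\le(B2^{-j})^{1/2},$$

by two applications of the Cauchy–Schwarz inequality. $\square$

**Theorem 2** Let $\tilde\rho<\rho$. In each of Cases A and B there are a probability measure $\Pi$ on the class and constants $C,\gamma>0$ such that every estimator satisfies

$$\int P_f\big(|T_n-\theta|\le t\,r_n\big)\,\Pi(df)\le C(t^\gamma+n^{-\gamma})\qquad(t>0,\ n\ge2). \tag{14}$$

Consequently, for every estimator and $\Pi$-almost every $f$, almost surely,

$$|T_n-\theta|>(\log\log n)^{-2/\gamma}\,r_n\quad\text{for almost all }n.$$

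**Proof** *Step 1: The random density.* Let $s_k$ be the largest integer with $\lambda^{bs_k}\ge\lambda^{ak}k^{-\tau}$. This sequence is nondecreasing, and $s_k/k\to a/b<1$. Choose $k_0$ so that $16^{k-s_k}>k^2$ for all $k\ge k_0$. Put $H_k=\lambda^{ak}k^{-\tau}$ for $k\ge k_0$. Below level $k_0$ put $H_k=0$ and $\xi_v=0$.

A word $v$ of length $k\ge k_0$ is called *far* if $|v\wedge\omega|<s_k$. Given $\omega$, choose the $\xi_v$ independently:

* if $v$ is far, $\xi_v$ has law $\nu_k$;
* otherwise, $\xi_v$ has law $\mu_k$ conditioned on $[0,16^{q(v,\omega)})$.

Let $\Pi$ be the law of the density (12).

For far words, $k^2<16^{q(v,\omega)}$. For prefixes of $\omega$, the conditioning forces $\xi_v=0$. So Lemma 1 gives the right inequality of (2), and also (3) in Case B.

For the left inequality, let $s=s(x)$ and let $k\ge k_0$ be minimal with $s_k>s$. Any level $k$ interval containing $x$ belongs to a far word, so $g(x)\ge H_k/100$. If $k>k_0$, then $s_{k-1}\le s$, and hence

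$$H_k\ge\lambda^aH_{k-1}/4\ge\lambda^{a+b(s+1)}/4 .$$

If $k=k_0$, then $H_k$ is a fixed positive number. By (11), $g(x)\ge c|x-\theta|^b$ on all of $I$, with a nonrandom $c>0$. This proves (1) and (2).

*Step 2: The fine levels are hidden.* It suffices to treat large $n$. The sequence $\lambda^kH_k^2k^3$, $k\ge k_0$, is nonincreasing. Let $k^*$ be the first $k\ge k_0$ with

$$n\lambda^kH_k^2k^3\le1/300, \tag{15}$$

and put $s=s_{k^*}$. Since $\lambda^kH_k^2k^3=H_k^{2+1/a}k^\beta$, we have

$$k^*\asymp\log n,\qquad\lambda^s\asymp H_{k^*}^{1/b}\asymp r_n .$$

Deleting the levels above $D$ from $g$ changes the law of the sample by at most $n\sum_{k>D}k^2\lambda^{ak}$ in total variation. All bounds below are uniform in $D$. We may therefore delete these levels and let $D\to\infty$ at the end.

Fix $\omega$, a far word $v$ of length $k\ge k^*$, and all coefficients other than $\xi_v$. Take as reference the law of the sample when $\xi_v=0$, with the corresponding $\pi$ in (13). The likelihood ratio for $\xi_v=\xi$ is

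$$\prod_{i=1}^n(1+\xi V_i),\qquad V_i=H_k\phi_v(U_i)\frac{Y_i-\pi(U_i)}{\pi(U_i)(1-\pi(U_i))}.$$

Under the reference law the $V_i$ are i.i.d. and centered, with $EV_i^2\le6\lambda^kH_k^2$.

Integrate this product against $\mu_k-\nu_k$ and expand in powers of $\xi$. The terms of degree at most $k$ vanish, and products over different index sets are orthogonal. The $j$th moments of $\mu_k$ and $\nu_k$ differ by at most $k^{2j}$. So the squared $L^2$ norm is at most

$$\sum_{j>k}\frac{(6n\lambda^kH_k^2k^4)^j}{j!}\le\sum_{j>k}(6e\,n\lambda^kH_k^2k^3)^j\le\sum_{j>k}17^{-j}\le16^{-k},$$

where we used $j!\ge(k/e)^j$ and (15).

Thus replacing $\nu_k$ by $\mu_k$ at $v$ changes the law of the sample by at most $4^{-k}$ in total variation, whatever the other coefficients are. Make this replacement, one word at a time, at all far words of length at least $k^*$. For every $\omega$, the total change is at most

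$$\sum_{k\ge k^*}2^k4^{-k}=2^{1-k^*}.$$

*Step 3: The modified model does not reveal $\omega$.* In the modified model we let the statistician observe all the $\xi_v$ as well as the sample. Put $u=\omega|s$. We may assume $s\ge k_0$.

If $v$ is not a proper extension of $u$, then $v\wedge\omega=v\wedge u$. The law of $\xi_v$ then depends on $\omega$ only through $u$.

If $v$ is a proper extension of $u$, then $\xi_v$ has law $\mu_{|v|}$ conditioned on $[0,16^{q(v,\omega)})$. Indeed, for $|v|<k^*$ the word is not far, because $s_{|v|}\le s$. For $|v|\ge k^*$, the far words now have law $\mu_{|v|}$, and for them the conditioning is vacuous.

Let $P_u$ be the law obtained by dropping the conditioning at the proper extensions of $u$. With products over these words up to level $D$,

$$\Lambda_\omega=\prod_v\frac{1\{\xi_v<16^{q(v,\omega)}\}}{F_{|v|}(q(v,\omega))},\qquad E_u\Lambda_\omega\Lambda_{\omega'}=\prod_v\frac1{F_{|v|}\big(\max\{q(v,\omega),q(v,\omega')\}\big)} .$$

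Suppose that $|\omega\wedge\omega'|=s+i$, and put $e_k=\max(k-s-i,0)$. For $|v|=k$, the maximum in the last display is at least $\max\{q(v,\omega),e_k\}$. At level $k$, one word has $q(v,\omega)=0$, and at most $2^{q-1}$ words have $q(v,\omega)=q\ge1$. Hence

$$\sum_{|v|=k}4^{-\max\{q(v,\omega),e_k\}}\le\tfrac32\,2^{-e_k}.$$

Lemma 2 gives $-\log F_k(q)\le4^{-q}/15$. Since $\sum_{k>s}2^{-e_k}=i+1$, we obtain

$$E_u\Lambda_\omega\Lambda_{\omega'}\le e^{(i+1)/10}.$$

For independent extensions of a word of length $s+j$, the value $i\ge j$ has probability $2^{-(i-j)-1}$. Lemma 3 therefore applies with $B=2e^{j/10}$. Returning to the original model, we obtain for every $j\ge0$

$$\int P_f\big(|T_n-\theta|\le\lambda^{s+j}/2\big)\,\Pi(df)\le2(3/4)^j+2^{1-k^*}.$$

Since $\lambda^s\asymp r_n$ and $k^*\asymp\log n$, this proves (14).

*Step 4: Almost all $n$.* Let $A_n$ be the event in (14) with $t=(\log\log n)^{-2/\gamma}$. Under the joint law of $f$ and the sample, $\sum_n P(A_n)/(n\log n)<\infty$. Hence $\sum_n1_{A_n}/(n\log n)<\infty$ a.s. By Kronecker's lemma, $\{n:A_n\text{ occurs}\}$ is a.s. negligible. Fubini's theorem completes the proof. $\square$

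The next result, obtained by more standard arguments, shows that both the exceptional set and the assumption $\tilde\rho<\rho$ are needed in Theorem 1.

**Theorem 3** In each of Cases A and B the following hold.

(a) If $\tilde\rho<\rho$, there is a probability measure $\Pi'$ on the class such that, for every estimator and $\Pi'$-almost every $f$,

$$\limsup_n\,(n/\log n)^\kappa\,|T_n-\theta|>0\quad\text{a.s.}$$

(b) If $\tilde\rho=\rho$, the conclusions of Theorem 2 hold with $n^{-\kappa}$ in place of $r_n$.

**Proof** Put $\xi_v=0$ for prefixes of $\omega$ and $\xi_v=1$ otherwise, so that $g=\sum_lH_l(1-\phi_{\omega|l})$. Lemma 1 applies, including its second assertion when $a\le1$. For $u=\omega|s$, let $P_u$ be the law of the sample when $g$ is replaced by $g+\delta_\omega$, where

$$\delta_\omega=\sum_{l>s}H_l\phi_{\omega|l}.$$

The function $g+\delta_\omega$ depends only on $u$. By (13),

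$$E_u\Lambda_\omega\Lambda_{\omega'}\le\exp\Big(6n\int\delta_\omega\delta_{\omega'}\Big). \tag{16}$$

(a) Let $\alpha=a/b$, and choose positive integers $k_i$ with $\alpha k_{i+1}>k_i$. Put $H_l=0$ if $\alpha k_i<l<k_i$ for some $i$, and $H_l=\lambda^{al}$ otherwise. The first $l>s(x)$ with $H_l>0$ is at most $(s(x)+1)/\alpha$. Hence $g(x)\ge\lambda^b|x-\theta|^b$, and $f$ belongs to the class.

Take

$$k=k_i,\qquad s=\lfloor\alpha k\rfloor,\qquad n=\lfloor(k-s)\lambda^{-(2a+1)k}/48\rfloor .$$

Then $\lambda^s\asymp(\log n/n)^\kappa$. The function $\delta_\omega$ is supported by $I_{\omega|k}$ and bounded by $2\lambda^{ak}$. So the right side of (16) equals 1 unless $\omega|k=\omega'|k$, and it never exceeds $e^{(k-s)/2}$.

For fixed $j$ and large $i$, Lemma 3 therefore applies with

$$B=1+2^{-(k-s-j)}e^{(k-s)/2}\le2.$$

By Fatou's lemma, the joint probability that $|T_n-\theta|=o((\log n/n)^\kappa)$ is at most $2^{(1-j)/2}$. Let $j\to\infty$.

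(b) Put $H_l=\lambda^{al}$ for all $l$, so that $g(x)\ge\lambda^a|x-\theta|^a$. Let $s$ be minimal with $n\lambda^{(2a+1)s}\le1$, so that $\lambda^s\asymp n^{-\kappa}$. By (16), Lemma 3 applies with $B=e^{24}$. This gives (14) with $n^{-\kappa}$, and Step 4 above is unchanged. $\square$

**Corollary** Let $\tilde\rho<\rho$ and $\eta\in\mathbb R$. There is an estimator such that, for every $f$ in the class, almost surely,

$$T_n-\theta=o\big((n\log^\eta n)^{-\kappa}\big)\quad\text{for almost all }n,$$

if and only if $\eta<3$ in Case A, and if and only if $\eta<3+2/\tilde\rho$ in Case B.

**Proof** For $\eta<\beta$, use Theorem 1. Suppose that such an estimator exists for some $\eta\ge\beta$. For each $t>0$, the set $\{n:|T_n-\theta|\le tr_n\}$ then has logarithmic density one a.s. Average (14) over $2\le n\le N$ with weights $1/(n\log N)$, and let $N\to\infty$. Bounded convergence gives $1\le Ct^\gamma$ for every $t>0$, which is impossible. $\square$

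## 3 Brief discussion

(a) For $\tilde\rho<\rho$, Theorem 3(a) answers the question of Herrmann and Ziegler about their own rate. As a statement about all densities and all sample sizes, (4) cannot be improved by any estimator, not even by removing the logarithm. By Theorem 1, however, the sample sizes responsible for this form a negligible set at each density.

Condition (3) has no effect on the optimal rate along all $n$, but it changes the optimal rate for almost all $n$. For example, let $\tilde\rho=1$ and $\rho=2$. The rate $(\log n/n)^{1/6}$ becomes $(n\log^3n)^{-1/6}$ without (3), and $(n\log^5n)^{-1/6}$ with it, up to powers of $\log\log n$.

(b) The case $\tilde\rho=\rho$ behaves differently. For compactly supported densities with a global mode, Arias-Castro et al. (2022, Theorem 1) show that a histogram of bin width $h$ has error at most $Ah$ with probability at least $1-A\exp(-nh^{2\rho+1}/A)$, for a constant $A$. Take $h=(\log\log n/n)^\kappa$ and argue as in Step 4 of Theorem 2. The error is then $O(h)$ for almost all $n$. Together with Theorem 3(b), this shows that the critical power of the logarithm for such densities is 0.

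(c) Brown, Low and Zhao (1997) showed that nonparametric estimators can be superefficient at every parameter point. Lower bounds for one fixed function, such as those of Antos, Györfi and Kohler (2000), usually concern a limit superior, as Theorem 3(a) does. Theorems 1 and 2 show that, in the present problem, such a bound misses the behavior at almost all sample sizes, and they measure the difference.

Several tools are borrowed.

* Unbiased estimation of polynomials and the dual method of matching moments follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). See Wu and Yang (2019) for the use of Chebyshev polynomials.
* Their rapid growth at the edge of an interval is exploited in the same way in the analysis of the Lanczos method (Kuczyński and Woźniakowski, 1992).
* Step 3 of Theorem 1 is a delayed version of the halving algorithm (see Littlestone, 1988).
* Step 3 of Theorem 2 is a second moment argument of the kind used for percolation on trees (Lyons, 1990).

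(d) We have not determined the exact power of $\log\log n$, and have not tried to optimize the exponent $18/\rho$. The estimator of Theorem 1 is meant to establish the rate, and is not proposed for samples of practical size.

## 4 Extensions to regression functions

Let $(X_i,Y_i)$ be i.i.d. with bounded responses. Suppose that the design density satisfies $0<C_1\le p\le C_2<\infty$ on $I$, with no continuity assumed. Impose the conditions of Case A or B on $f(x)=E(Y\mid X=x)$. Theorems 1–3 and the Corollary remain true for the class of all such models.

The lower bounds have already been proved in this setting. In (13), the design $U$ is uniform and the response $1-Y$ has regression function $3/4-g$.

For Theorem 1, put $f_Q=E(Y\mid X\in Q)$. Let $\hat f_Q$ be the mean response in $Q$, or zero if $Q$ contains no observation. Since $f_Q$ is a weighted average of $f$ over $Q$, the facts (F1) and (F2) and the use of (3) are unchanged.

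Among $N$ observations, at least $C_1N|Q|/2$ fall in $Q$, except with probability at most $\exp(-C_1N|Q|/8)$. Hoeffding's inequality then gives (5) with different constants.

In Step 5, condition also on which level $k$ cells contain the design points of the second half of the sample. Eventually every block has at least $C_1N2^{-k}/2$ points in every cell. The $\hat f_Q^{(i)}$ are then conditionally independent, with means $f_Q$ and variances $O(2^k/N)$. So the variance bound holds without covariance terms, and the rest of the proof applies as written.
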